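# The gap to the clique bound in two-machine unit-time job shops with a conflict graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-machine job shop with unit-time operations in which jobs adjacent in a conflict graph may not run simultaneously. Jobs alternate between the machines and may be arbitrarily long. The largest number $\omega$ of pairwise conflicting operations is a lower bound on the makespan, and we ask by how much it can fall short. We give a polynomial algorithm with makespan at most $\omega+\lfloor(s+\nu)/2\rfloor$, where $s$ and $\nu$ are two matching parameters of the complement of the conflict graph. This bound is attained for all feasible values of the parameters. The gap is at most one on a graph and all its induced subgraphs exactly when the graph has no induced 4-cycle and no induced 3-sun. We solve the problem exactly in polynomial time when $s\le1$, that is, for trivially perfect graphs, and prove it NP-hard for split graphs with $s\le3$. If every job has an odd number of operations, the optimum equals $\omega$ for every conflict graph, whereas any single route of even length makes the problem NP-hard.

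## 1. Introduction

Jobs that share a tool, an operator or a limited power supply may be unable to run together even on different machines. A conflict graph records these restrictions. It also supplies a lower bound on the makespan, since operations that exclude one another must be processed in sequence. This paper concerns the quality of that bound.

An instance $I$ of the Job Shop problem with Conflict graph (JSC) has, throughout the paper, two machines $M_1,M_2$ and a simple graph $G$ on the jobs. Each job is a nonempty chain of unit-time operations that alternate between the machines. Its *route* is thus determined by its length and its first machine. A job is *even* or *odd* according to its length. Two operations *conflict* if they use the same machine, belong to the same job, or belong to jobs adjacent in $G$. Conflicting operations may not overlap. In three-field notation, the problem is $J2|ConfG=(V,E),p_{ij}=1|C_{\max}$. Running times are measured in the total number $N$ of operations.

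Let $\omega=\omega(I)$ be the largest number of pairwise conflicting operations, so that $C^*_{\max}\ge\omega$. When $G$ is a disjoint union of cliques, Tellache and Azerine [1] give a formula for $C^*_{\max}$ with a correction term $\delta\in\{0,1\}$. It implies that $C^*_{\max}\le\omega+1$. What becomes of this correction for other conflict graphs? To make the question precise, define

$$\gamma(G)=\sup_I\,\bigl(C^*_{\max}(I)-\omega(I)\bigr),$$

where $I$ ranges over all instances, with arbitrary routes, whose conflict graph is an induced subgraph of $G$.

Our answer uses the *agreement graph* $H=\overline G$, whose adjacent jobs are said to *agree*. A matching $u_1v_1,\dots,u_kv_k$ of $H$ is *pendant* if, for every $i$, the only neighbour of $u_i$ among these $2k$ vertices is $v_i$. It is *induced* if these vertices span no other edge. Let $s=s(G)$ and $\nu=\nu(G)$ be the largest sizes of a pendant and of an induced matching of $H$. We have $\nu\le s$, and $s$ is at most the clique number of $G$, because the jobs $u_i$ conflict pairwise.

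We prove that

$$\max\{\nu,\lceil s/2\rceil\}\ \le\ \gamma(G)\ \le\ \lfloor(s+\nu)/2\rfloor, \tag{1}$$

and a polynomial algorithm achieves the upper bound. This determines $\gamma(G)$ within a factor $3/2$ for every graph, and exactly for every graph without an induced 4-cycle. It also characterizes the graphs with $\gamma(G)\le1$. We then study when the optimum can be computed exactly, under restrictions on the graph or on the routes.

Section 2 discusses earlier work. Section 3 contains the results and their proofs, and Section 4 lists what remains open.

## 2. Literature review

Without conflicts, the two-machine unit-time job shop is polynomially solvable [2]. One resource of unit capacity makes it NP-hard if the operations of a job may have different requirements [3].

Tellache and Boudhar [4] showed that the two-machine unit-time flow shop with a conflict graph is equivalent to partitioning $H$ into as few paths as possible. It is therefore NP-hard in general and polynomial for cographs [5]. Cai et al. [6] gave a $4/3$-approximation for it. Unit-time flow shops with resource constraints were studied by Röck [7].

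The closest work is [1]. It solves our problem in linear time for cluster graphs, given the clique partition, and hence for one unit-capacity resource with job-level requirements. It also gives a $4/3$-approximation when every job has two operations. The proof of that approximation observes that paired operations can be ordered unless they form a cycle of jobs with a common route. Theorem 1 extends this observation to arbitrary routes. To our knowledge, no additive guarantee independent of the job lengths was known for general conflict graphs.

Several path-partition theorems resemble (1). Gallai and Milgram [8] bound the number of paths needed in a digraph by its independence number. Fleiner's theorem on symmetric posets [9] unites chain covers and edge covers, and is a precedent for our use of nonbipartite matching. Chiba and Furuya [10] characterize the finite families of connected forbidden induced subgraphs that bound the path partition number of connected graphs. Cliques with pendant edges are among their obstructions. Their bounds require excluding large induced stars, whereas we bound the excess over a matching relaxation. Finally, merging cycles by exchanging arcs is the patching idea of Gilmore and Gomory [11].

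## 3. Complexity analysis

We first remove the precedence constraints from the problem. Rounding starting times down preserves feasibility, so we work with unit time slots.

A *pairing* $X$ is a set of disjoint pairs of nonconflicting operations. Its *length* is $\ell(X)=N-|X|$, and it is *perfect* if it covers every operation. Pairings are the matchings of a bipartite graph whose independent sets are the sets of pairwise conflicting operations. König's theorem gives

$$\omega=\min_X\ell(X). \tag{2}$$

Represent $X$ by a directed multigraph $D(X)$ on the jobs. A pair consisting of an $M_1$-operation of $i$ and an $M_2$-operation of $j$ gives an arc $i\to j$. The *components* of $X$ are the weakly connected components of $D(X)$. A component is *frozen* if all its jobs are even, all start on the same machine, and all their operations are paired.

**Theorem 1.** *The optimal makespan is the minimum length of a pairing without frozen components. Such a pairing $X$ can be converted in polynomial time into a schedule of makespan $\ell(X)$.*

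*Proof.* The two-operation slots of a feasible schedule form a pairing $X$, and the schedule has $\ell(X)$ nonempty slots. Suppose that a component is frozen. The earliest slot involving it contains the first operations of two of its jobs. These need the same machine, a contradiction.

Conversely, let $X$ have no frozen component. Add two vertices $\sigma,\tau$ to $D(X)$. For every unpaired operation of a job $j$, add an arc $j\to\tau$ if it uses $M_1$, and an arc $\sigma\to j$ otherwise. There are now $\ell(X)$ arcs.

Call a list of distinct arcs *admissible* if the arcs at each job alternate between leaving and entering it, beginning with a leaving arc exactly when the job starts on $M_1$. An admissible list of all the arcs is a feasible schedule with one arc per slot. At any position in a list, the *state* of a job is the direction that this rule prescribes for its next arc.

Outdegree minus indegree equals $1$ at an odd job starting on $M_1$, $-1$ at an odd job starting on $M_2$, and $0$ at an even job. Hence the arcs decompose into simple directed cycles and simple directed paths with the following properties. Each path begins at $\sigma$ or at an odd job starting on $M_1$. It ends at $\tau$ or at an odd job starting on $M_2$. No job is an end of two paths.

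We append the paths to the list one at a time. When a path is reached, any job at one of its ends has been met an even number of times, so its state fits its arc. Each interior job dictates which of its two arcs must come first. These precedence requirements form an orientation of a path, so they can all be satisfied.

Next we insert the cycles. Suppose that, at some position, the jobs of a cycle are not all in the same state. Their precedence requirements then do not all point the same way around the cycle. Its arcs can therefore be ordered and inserted consecutively at that position. Each of its jobs returns to its previous state, so the list remains admissible.

If the jobs of a cycle do not all start on the same machine, the beginning of the list is such a position. If they do, and some listed arc is incident with one of them, take the first such arc. It meets only one job of the cycle, since an arc of an admissible list cannot join two jobs in the same state. The position just after it is then suitable.

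Suppose that cycles remain and none can be inserted. Each of them has a common first machine and meets no listed arc. A component of their union is then a frozen component of $X$, a contradiction. All the steps take polynomial time. ∎

In a frozen component, every job has equal indegree and outdegree. We will repeatedly use two consequences:

- **(F1)** The component remains connected after any one arc is deleted.
- **(F2)** Reversing all its arcs yields a pairing of the same size with the same components.

### 3.1. Additive approximation for arbitrary conflict graphs

**Theorem 2.** *For every instance, a schedule of makespan at most $\omega+\lfloor(s+\nu)/2\rfloor$ can be found in polynomial time. The inequalities (1) hold for every graph $G$. For all integers $1\le\nu\le s$, some graph with these parameters attains the upper bound.*

*Proof.* We start from a maximum pairing and repair its frozen components in groups. The first lemma shows that a whole group can cost just one slot.

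**Lemma 1.** *Let $K_1,\dots,K_k$ be distinct frozen components of $X$, and let $u_i,v_i$ be the ends, in either order, of an arc of $K_i$. Suppose that $v_i$ agrees with $u_{i+1}$ for all $i<k$. Without changing the other components, we can turn $K_1\cup\dots\cup K_k$ into*

*(a) one component that is not frozen, losing one pair;*

*(b) one component, losing no pair, provided that $k\ge2$ and $v_k$ agrees with $u_1$.*

*Proof.* By (F2), we may assume that the arcs are $v_i\to u_i$. Delete them and add $v_i\to u_{i+1}$ for $i<k$. By (F1), the union is connected. It has unpaired operations, which proves (a). Adding $v_k\to u_1$ proves (b). ∎

The next lemma will bound the number of groups. It uses the Tutte–Berge formula [12]: a maximum matching of a graph $F$ misses exactly $\max_{U\subseteq V(F)}(\operatorname{odd}(F-U)-|U|)$ vertices, where $\operatorname{odd}$ counts components of odd order.

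**Lemma 2.** *Let $M$ be a matching of $H$, and obtain $F$ from $H[V(M)]$ by deleting the edges of $M$. If a maximum matching of $F$ misses $2t$ vertices, then $2t\le s+\nu$.*

*Proof.* Choose $U$ with $\operatorname{odd}(F-U)=2t+|U|$, and call the components of $F-U$ *pieces*. At most $|U|$ pieces are joined to $U$ by an edge of $M$. At least $2t$ odd pieces are not, and by parity each of these is joined by an edge of $M$ to another piece.

Consider the multigraph on the pieces formed by the edges of $M$ between different pieces. It has at least $2t$ nonisolated vertices. Take an inclusion-minimal set of edges covering all its nonisolated vertices. This set is a union of vertex-disjoint stars. If it has $e$ edges and $c$ stars, then $e+c\ge2t$.

Fix a centre in each star. Write the selected edges of $M$ as $u_iv_i$, with $u_i$ in a noncentral piece. Among their $2e$ ends, $u_i$ is the only one in its piece. Every edge of $H$ between different pieces belongs to $M$. The selected edges therefore form a pendant matching, and $e\le s$.

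Now keep one edge from each star. The $2c$ ends lie in distinct pieces, so these edges form an induced matching. Hence $c\le\nu$. ∎

The algorithm is as follows.

1. Compute a maximum pairing $X$.
2. Choose one arc in each frozen component. The underlying edges form a matching $M$ of $H$.
3. If $H[V(M)]$ has an $M$-alternating cycle, apply Lemma 1(b) along it and return to Step 2.
4. Compute a maximum matching $M'$ of the graph $F$ of Lemma 2. Apply Lemma 1(a) along each component of $M\cup M'$.
5. Convert the resulting pairing into a schedule by Theorem 1.

An alternating cycle is found by searching for a second perfect matching of $H[V(M)]$. Each merge in Step 3 preserves $|X|$ and reduces the number of frozen components. The algorithm is thus polynomial, and it does not need to know $s$ or $\nu$.

In Step 4, the graph $M\cup M'$ has no cycle. If $M'$ misses $2t$ vertices, then $M\cup M'$ consists of $t$ alternating paths, each beginning and ending with an edge of $M$. Step 4 therefore removes all frozen components and loses $t$ pairs. By (2) and Lemma 2, the makespan is

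$$\omega+t\le\omega+\lfloor(s+\nu)/2\rfloor.$$

Neither parameter increases on induced subgraphs, so the upper bound in (1) follows. For the lower bound we use the next lemma.

**Lemma 3.** *Let $H_0$ be an induced subgraph of $H$ that has a perfect matching and $\lambda$ vertices of degree one. Then $\gamma(G)\ge\lceil\lambda/2\rceil$.*

*Proof.* Give each vertex of $H_0$ the route $(M_1,M_2)$. Using each matching edge in both directions yields a perfect pairing, so $\omega=N/2$. If both operations of a job of degree one are paired, that job and its neighbour form a frozen component. A pairing without frozen components thus leaves at least $\lambda$ operations unpaired, and its length is at least $(N+\lambda)/2$. Theorem 1 completes the proof. ∎

A largest pendant matching spans a subgraph with $\lambda\ge s$, and a largest induced matching spans one with $\lambda=2\nu$. This proves (1).

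Finally, given $1\le\nu\le s$, take a complete graph on $s-\nu+1$ vertices, attach a new leaf to each vertex, and add $\nu-1$ isolated edges. This agreement graph has parameters $s$ and $\nu$, a perfect matching, and at least $s+\nu-1$ vertices of degree one. Lemma 3 gives $\gamma\ge\lceil(s+\nu-1)/2\rceil=\lfloor(s+\nu)/2\rfloor$. This completes the proof of Theorem 2. ∎

The *net* is a triangle with a leaf attached to each vertex. Its complement is the *3-sun*.

**Corollary 1.** *If $G$ has no induced 4-cycle, then $\gamma(G)=\lceil s/2\rceil$. For an arbitrary graph $G$, we have $\gamma(G)\le1$ if and only if $G$ has no induced 4-cycle and no induced 3-sun.*

*Proof.* The graph $G$ has an induced 4-cycle exactly when $\nu\ge2$, and then $\gamma(G)\ge2$. If $\nu\le1$, the bounds in (1) coincide. In this case the vertices $v_i$ of a pendant matching are pairwise adjacent in $H$, so $s\ge3$ exactly when $H$ has an induced net. ∎

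In particular, the algorithm is within one time unit of the optimum for interval graphs, strongly chordal graphs and graphs of girth at least five. It is within two units for triangle-free graphs. For planar graphs we have $s\le4$ and $\nu\le3$, so it is within three units.

### 3.2. Polynomial algorithm for trivially perfect conflict graphs

The condition $s\le1$ means that $G$ has no induced cycle or path on four vertices. Such graphs are called *trivially perfect*, and they include all cluster graphs. Their vertices can be arranged in a rooted forest so that two are adjacent exactly when one is an ancestor of the other [13]. The forest is found by repeatedly removing a universal vertex from a component. Below, ancestors are always proper.

**Theorem 3.** *The two-machine unit-time JSC problem is polynomially solvable when the conflict graph is trivially perfect.*

*Proof.* Theorem 2 provides a schedule of makespan at most $\omega+1$. It remains to find one of makespan $\omega$ or to show that none exists.

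Add one-operation jobs that agree with all other jobs until both machine loads equal $\omega$. The graph remains trivially perfect, and a maximum pairing extends to a perfect one. The new jobs can fill the idle positions of any schedule of makespan $\omega$. By Theorem 1, we therefore seek a perfect pairing without frozen components in the enlarged instance. Repeated application of the following lemma settles this question.

**Lemma 4.** *Let $G$ be trivially perfect, and let $X$ be a perfect pairing with a frozen component $K$. In polynomial time, we can either find a perfect pairing with fewer frozen components or conclude that every perfect pairing has a frozen component.*

*Proof.* Suppose first that there are an arc $x\to y$ outside $K$ and an arc of $K$ with ends $u,v$ such that $x$ agrees with $u$ and $y$ agrees with $v$. By (F2), take the latter arc to be $v\to u$. Replace the two arcs by $x\to u$ and $v\to y$. By (F1), this unites their components, so the number of frozen components falls. We call this step a *direct merge*.

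Assume that $K$ admits no direct merge. Consider an outside arc with ends $x,y$ and an arc of $K$ with ends $u,v$. The agreements between $\{x,y\}$ and $\{u,v\}$ contain no perfect matching. Hence one of the four jobs conflicts with both jobs on the other side. A vertex of a rooted forest that is comparable with two incomparable vertices is an ancestor of both. Consequently,

$$\text{one end of one of the two arcs is an ancestor of both ends of the other.} \tag{3}$$

Suppose that $x$ is an ancestor of some $v\in K$, and let an arc of $K$ have ends $v,w$. Then $y$ is not an ancestor of $v$, since $x$ and $y$ are incomparable. Neither $v$ nor $w$ is an ancestor of $x$, since $v$ and $w$ are incomparable. By (3), $x$ is an ancestor of $w$. As $K$ is connected, $x$ is an ancestor of every job of $K$.

Call an outside arc *high* if one of its ends is an ancestor of all of $K$, and *low* otherwise. Given a low arc, every arc of $K$ has exactly one end that is an ancestor of both ends of the low arc.

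*Case 1: some arc of $K$ has ends $u,v$ with a low arc $x\to y$ below $u$ and a low arc $x'\to y'$ below $v$.*

Both $x$ and $y$ agree with both $x'$ and $y'$. Let $R$ be the union of the components containing the two low arcs. Replace these arcs by $x\to y'$ and $x'\to y$. Every component inside $R$ now contains a new arc, so there are at most two. If there are two and one of them is frozen, merge them directly using the agreements $xx'$ and $yy'$.

Now $R$ is either a single component or two components that are not frozen. If it is a single frozen component, its original components were frozen too. The number of frozen components has thus not increased. Moreover, some arc joins a descendant of $u$ to a descendant of $v$. These two jobs agree with $v$ and $u$, respectively, so $K$ admits a direct merge.

*Case 2: for every arc of $K$, all low arcs lie below the same end.*

Let $T$ contain, from each high arc, the operation of the end that is an ancestor of $K$. For $i=1,2$, let $O_i$ be the set of $M_i$-operations of $K$, and let $B_i$ be the set of $M_i$-operations in low arcs. Put

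$$W_i=T\cup B_i\cup O_i\qquad(i=1,2).$$

If low arcs exist, let $O^+$ consist of all operations of those jobs of $K$ that are ancestors of all ends of low arcs, and put

$$W'_i=T\cup B_i\cup O^+\qquad(i=1,2).$$

The jobs represented in $T$ lie on a chain and are ancestors of all jobs in $K$ and in low arcs. The jobs represented in $O^+$ lie on a chain above all low arcs. Each displayed set therefore consists of pairwise conflicting operations. It also contains one operation from every pair of $X$, so it has size $N/2$. It follows that every pair of *any* perfect pairing meets each displayed set exactly once.

Suppose that such a pair consists of $a\in O_1$ and an operation $b$ outside $K$. Since $a\in W_1\setminus W_2$, we have $b\in W_2\setminus W_1$, and hence $b\in B_2$. Thus low arcs exist and $b\in W'_2\setminus W'_1$. This forces $a\in W'_1\setminus W'_2=B_1$, a contradiction. The case $a\in O_2$ is symmetric.

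Every perfect pairing therefore pairs the operations of $K$ among themselves, and so has a frozen component. This proves Lemma 4 and Theorem 3. ∎

**Corollary 2.** *The two-machine unit-time job shop with one renewable resource of arbitrary capacity is polynomially solvable if all operations of each job have the same requirement. In the notation of [1], this is $J2|res^t1..,p_{ij}=1|C_{\max}$.*

*Proof.* Two jobs conflict exactly when their total requirement exceeds the capacity. An induced cycle or path on four vertices splits both into two conflicting pairs and into two agreeing pairs. Summing the requirements in these two ways gives a contradiction, so Theorem 3 applies. ∎

### 3.3. NP-hardness for split conflict graphs

A graph is *split* if its vertices can be partitioned into a clique and an independent set. By Corollary 1, a split graph with $s\le3$ has $\gamma\le2$. Even this small gap cannot be resolved efficiently unless P = NP.

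**Theorem 4.** *Deciding whether $C^*_{\max}=\omega$ is NP-complete, even if $G$ is split, $s\le3$, and every job either has one operation or has the route $(M_1,M_2)$.*

*Proof.* Membership in NP follows from (2). We reduce from 3-SAT, assuming that every clause has three literals and every variable occurs with both signs.

*An auxiliary graph.* We build a graph with ordered layers $0,\dots,L$, where $L\ge3$ is odd. Its vertices are called *nodes*, and its edges are called *links* and have colours $1,2,3$. Each of the layers $1,\dots,L-1$ has one node per literal occurrence. Nodes of the same occurrence in consecutive layers are linked.

- In layer 1, the nodes $a,c,b$ of each clause are consecutive. We call $c$ the *clause node*. Layer 0 has two nodes $p,q$ for each clause, in the same order of clauses. We add the path $a,p,c,q,b$ with link colours $2,3,2,3$.
- From an odd layer to the next layer, the order is unchanged and all links have colour 1.
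- From each even layer $2,\dots,L-3$ to the next, two neighbouring occurrences exchange places. One of the two crossing links has colour 3, and all other links have colour 2. Quadratically many exchanges suffice to sort layer $L-1$ by variable.
- Layer $L$ has one node per variable, in that order. This node is linked to its positive occurrences with colour 2 and to its negative occurrences with colour 3.

Each clause node is thus joined to its variables by three paths, or *wires*, whose interior nodes have degree two. A *port* of a node is the set of all its links of one colour, if that set is nonempty. Except at variable nodes, ports are single links. A *selection* chooses one port at every node. It is *valid* if no link lies in a chosen port at both ends.

A valid selection exists exactly when the formula is satisfiable. Given a valid selection, make the literal chosen at each variable node false. On the wire chosen by a clause node, every interior node must choose the link towards the variable. The variable cannot choose this wire, so its literal is true. Conversely, given a satisfying assignment, let each variable choose its false literal and each clause a true one. Let interior nodes choose the link towards the variable on wires of true literals, and towards the clause on the other wires. This selection is valid.

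Order the nodes by layer and then by position. Links of one colour do not cross, and no colour is used on both sides of a layer. The links of each colour can therefore be listed so that their ends in even layers are nondecreasing, and so are their ends in odd layers. Each port is consecutive in its list.

*The scheduling instance.* For every link $e$, create jobs $y_e,z_e$ with route $(M_1,M_2)$. Assign the $M_1$-operation of $y_e$ and the $M_2$-operation of $z_e$ to the end of $e$ in an even layer. Assign the other two operations to the other end.

To a node with $r$ ports, assign $2r$ further jobs with one operation each: a job $z_P$ for each port $P$, one *short* job, and $r-1$ *long* jobs. In an even layer, the jobs $z_P$ use $M_2$ and the others use $M_1$. In an odd layer the machines are exchanged.

Let $Z$ consist of all jobs $z_e$ and $z_P$, and let $Y$ consist of the rest. For each colour, list the jobs $z_e$ in link order, and insert each $z_P$ just before the first $z_e$ with $e\in P$, breaking ties arbitrarily. Jobs of $Z$ conflict pairwise and jobs of $Y$ agree pairwise, so $G$ is split. The agreements between $Y$ and $Z$ are exactly the following:

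- $y_e$ agrees with the list prefix ending at $z_e$;
- a short job agrees, for each port $P$ of its node, with the prefix ending at $z_P$;
- a long job agrees, for each port $P$ of its node, with the prefix ending at the last $z_e$ with $e\in P$.

Every edge of $H$ meets the clique $Y$. In a pendant matching of size at least two, we thus have $u_i\in Z$ and $v_i\in Y$ for all $i$. If $u_i$ precedes $u_j$ in the same list, then $v_j$ agrees with $u_i$, which is forbidden. As there are three lists, $s\le3$.

*Perfect pairings.* Each node has equally many operations from $Y$ and from $Z$. Every pair of a perfect pairing therefore contains exactly one operation from $Z$. By the ordering of the lists, a $Y$-operation can be paired with a $Z$-operation only if the latter belongs to the same node or to an earlier one. Induction along the node order shows that all pairs stay within nodes.

At each node, the short job is then paired with some $z_P$. Choose this port, and write $P=\{e_1,\dots,e_k\}$ in list order. Among the $Z$-jobs at this node, $y_{e_i}$ agrees only with $z_P,z_{e_1},\dots,z_{e_i}$. By induction on $i$, it is paired with $z_{e_i}$. A link $e$ chosen at both ends thus gives the frozen component $\{y_e,z_e\}$. Hence a perfect pairing without frozen components yields a valid selection.

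Conversely, take any selection. Pair the operations of the chosen ports as just described. In every other port $P=\{e_1,\dots,e_k\}$, pair $y_{e_1}$ with $z_P$, each later $y_{e_i}$ with $z_{e_{i-1}}$, and a long job with $z_{e_k}$. This pairing is perfect, so $\omega=N/2$.

Suppose that the selection is valid but this pairing has a frozen component $K$. Then $K$ contains no one-operation job. Take a job $z_e\in K$ such that no earlier job of its list lies in $K$. At an end of $e$ that is not a variable node, its port is $\{e\}$. This port is chosen, since otherwise $z_e$ would be paired with a long job. Hence $y_e\in K$, and the port at the other end of $e$ is not chosen. There, $y_e$ is paired with a job preceding $z_e$ in its list, a contradiction.

By Theorem 1, $C^*_{\max}=\omega$ exactly when the formula is satisfiable. ∎

Theorem 2 gives additive error at most $k$ whenever $s\le k$. The next corollary shows that linear growth in $k$ is unavoidable.

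**Corollary 3.** *Let $k\ge3$ be fixed. Unless P = NP, no polynomial algorithm returns a schedule of makespan less than $C^*_{\max}+\lfloor k/3\rfloor$ on every instance with $s\le k$.*

*Proof.* Take $r=\lfloor k/3\rfloor$ copies of an instance $I$ from Theorem 4, and let jobs in different copies conflict. The new instance has $s\le3r$, and its optimum is $rC^*_{\max}(I)$. The algorithm would return a makespan below $r(\omega(I)+1)$ exactly when $C^*_{\max}(I)=\omega(I)$. ∎

### 3.4. Restricted routes

We now allow every conflict graph and restrict the routes instead.

**Theorem 5.** *Fix a set $\mathcal R$ of allowed routes. If all routes in $\mathcal R$ have odd length, then $C^*_{\max}=\omega$ for every instance, and an optimal schedule can be found in polynomial time. If $\mathcal R$ contains a route of even length, the problem is NP-hard.*

*Proof.* Without even jobs, no component is frozen. The first statement follows from (2) and Theorem 1.

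Suppose that $\mathcal R$ contains a route of length $2k$. We reduce from Hamiltonian path, using a gadget of Broersma and Göbel for closed walks (see [14, Lemma 1]). Given a graph $F$, add $k-1$ disjoint triangles for each vertex $v$, and join one vertex of each triangle to $v$. Let the resulting graph, on $n$ vertices, be the agreement graph $H$. Give all jobs the chosen route.

In a pairing without frozen components, each component has equally many unpaired operations on the two machines, and at least one on each. Its length is therefore at most $kn+1$ exactly when it is connected and has $kn-1$ pairs. By Euler's theorem, such pairings correspond to walks in $H$ that visit every vertex exactly $k$ times.

A Hamiltonian path of $F$ extends to such a walk. At each vertex $v$, and for each of its triangles $pqr$ with $p$ adjacent to $v$, make the excursion $v,p,q,r,q,r,p,(q,r,p)^{k-2},v$.

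Conversely, take such a walk, delete the triangle vertices, and collapse consecutive repetitions. Every triangle at $v$ that contains neither end of the original walk causes a collapse at $v$. Hence $v$ remains at most $1+\varepsilon_v$ times, where $\varepsilon_v$ counts the ends of the original walk in triangles at $v$. Each such end makes $v$ the corresponding end of the new walk. Dropping repeated end vertices leaves a Hamiltonian path of $F$.

Thus $C^*_{\max}\le kn+1$ exactly when $F$ has a Hamiltonian path. ∎

## 4. Conclusions

On two machines with unit-time operations, the gap between the optimal makespan and the clique bound is bounded in terms of the conflict graph alone, however long the jobs are. The gap of at most one known for cluster graphs extends precisely to the graphs with no induced 4-cycle or 3-sun, and the gap vanishes when all jobs are odd.

Two questions remain open. The bounds in (1) coincide when $\nu\le1$ or $s\le\nu+1$, but we have not determined $\gamma(G)$ exactly for every graph. We have also not settled the complexity of exact optimization for $s=2$, which lies between Theorems 3 and 4. Interval conflict graphs are a natural first case, since there only the choice between $\omega$ and $\omega+1$ is left.
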